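# Damped Newton interior methods of arbitrarily high order for linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Armand, Benoist and Orban update the barrier parameter by a damped Newton step on a scalar equation $\theta(\mu)=0$. We ask how fast a choice of $\theta$ can make their method converge, and show that for linear programs and feasible iterates, order two is not the limit. Near a nondegenerate solution of a problem in $n$ variables, $n$ Newton steps with the fraction to the boundary rule reduce the barrier parameter to any prescribed positive value, provided that the fraction is tied to this value. A strictly convex $\theta$, independent of the problem, then gives infinite R-order. With a polygonal $\theta$, another steplength rule and a nearly central start, the same bound holds on the final part of the central path of every strictly feasible linear program. It also holds on every part of the path that stays away from at most $n^2/4$ explicit values of $\mu$. The number $n$ is optimal.

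**Key words.** linear programming, interior point method, primal-dual method, damped Newton method, order of convergence

**AMS subject classification.** 65K05, 90C05, 90C51

## 1 Introduction

We study the linear program
$$\min\ c^\top x\quad\text{s.t.}\quad Ax=b,\quad x\ge0, \tag{1.1}$$
with $x\in\mathbb R^n$. Let $w=(x,y,z)$ and $v=(x,z)$, and put $F(w)=(c-A^\top y-z,\ Ax-b,\ XZe)$ and $\tilde e=(0,0,e)$. Here $e$ is the vector of ones, $X=\operatorname{diag}(x)$ and $Z=\operatorname{diag}(z)$. The Newton step $d=(\Delta x,\Delta y,\Delta z)$ with *target* $\nu$ solves
$$F'(w)d+F(w)=\nu\tilde e. \tag{1.2}$$

Working with general nonlinear programs, Armand, Benoist and Orban [3] append to $F(w)=\mu\tilde e$ an equation $\theta(\mu)=0$. The function $\theta$ is continuously differentiable, increasing, strictly convex and vanishes at zero. A damped Newton iteration on the enlarged system reads
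$$\nu_k=\mu_k-\frac{\theta(\mu_k)}{\theta'(\mu_k)},\qquad w_{k+1}=w_k+\alpha_kd_k,\qquad \mu_{k+1}=\mu_k+\alpha_k(\nu_k-\mu_k), \tag{1.3}$$
where $d_k$ has target $\nu_k$. Their first choice of steplength is the fraction to the boundary rule: $\alpha_k$ is the largest $\alpha\in(0,1]$ with
$$v_k+\alpha\Delta v_k\ge(1-\tau_k)v_k. \tag{1.4}$$
As in [4, 6], they require $\mu_k^2=o(\nu_k)$, so that unit steps are eventually accepted and the order of convergence is at most two. But (1.3) makes sense for much faster functions $\theta$. How fast can the method be if we stop asking for unit steps?

The natural guess is order two, the order of Newton's method. In linear programming it is attained by the methods of [9, 19, 20]. The higher orders known to us use more than one Newton direction per iteration, either by reusing the factorization [17] or by computing higher derivatives of the path [7, 11]. Finite termination is obtained from steps of another kind, namely projections [18] and layered least squares steps [15]. For the predictor-corrector method, which uses only (1.2), Monteiro and Tsuchiya [10] bound the number of iterations needed to reach $\mu=\varepsilon$ by
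$$O\big(n^2\log\log(\mu_0/\varepsilon)+n^{3.5}\log(\bar\chi^*+n)\big),$$
where $\bar\chi^*$ depends only on $A$. The double logarithm reflects quadratic convergence.

We show that the guess is wrong. A shortened step can bring the product $x_iz_i$ that blocks it down to the level of the target. If the target is then held still, the barrier term keeps this product there and prevents it from blocking again. There are only $n$ products, so a unit step soon occurs, however small the target is. This resembles purification of a feasible point [8], but no variable is ever fixed or removed. For feasible iterates, we prove the following.

- Near a nondegenerate solution, with $\tau_k$ close enough to one, iteration (1.3)–(1.4) reaches any fixed target in $n$ steps. A function $\theta$ in the class of [3] yields infinite R-order (Theorems 5.1 and 5.2).
- For degenerate problems too, a different steplength rule goes from a neighbourhood of one central point to a neighbourhood of another in $n$ steps. It suffices that no product $x_i^*z_j^*$ of optimal coordinates lies between the two parameters or near them (Theorem 6.1).
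- On an explicit problem, no choice of targets and steplengths is better than quadratic during the first $n-1$ steps. With zero targets, the R-order on that problem is at most two (Theorem 7.1).

Section 2 fixes the notation, and Section 3 constructs the functions $\theta$. Section 4 collects estimates on the Newton system and the central path. Sections 5 and 6 treat nondegenerate and general problems. Section 7 gives the lower bounds.

## 2 Notation and assumptions

Products and quotients of vectors are componentwise, $\|\cdot\|$ is the Euclidean norm, and $t^\pm=\max\{\pm t,0\}$. Two positive numbers are *within a factor $M$* if their ratio lies in $[1/M,M]$. A null sequence $\{\mu_k\}$ has R-order at least $r$ if $\limsup\mu_k^{1/r^k}<1$. It has infinite R-order if this holds for every $r>1$.

A point $w$ is *strictly feasible* if $Ax=b$, $A^\top y+z=c$ and $v>0$. The first assumption is in force throughout.

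**Assumption 2.1** The matrix $A$ has full row rank, $n\ge2$, the point $w_0$ is strictly feasible, and $\mu_0=x_0^\top z_0/n$.

The central path $w(t)$, $t>0$, then exists, and so does an optimal pair $(x^*,z^*)$. The second assumption is used only where stated.

**Assumption 2.2** The primal-dual solution $w^*$ is unique.

In that case $w^*$ is strictly complementary and $F'(w^*)$ is nonsingular. These are the regularity conditions of [3], specialized to (1.1).

Write $p=xz$ and $q=\Delta x\Delta z$. At a feasible point, $\Delta x\in\ker A$ and $\Delta z\in\operatorname{range}A^\top$. The products at $w+\alpha d$ therefore satisfy
$$p(\alpha)=(1-\alpha)p+\alpha\nu e+\alpha^2q,\qquad e^\top q=0. \tag{2.1}$$
In particular, (1.3) gives $\mu_k=x_k^\top z_k/n$ for all $k$.

Given a partition $(B,N)$ of the indices, set $(g_i,s_i)=(x_i,z_i)$ for $i\in B$ and $(g_i,s_i)=(z_i,x_i)$ for $i\in N$. We shall choose it so that $g$ is almost constant. With $\gamma=\Delta g/g$, the last block of (1.2) gives
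$$g_i(s_i+\Delta s_i)=\nu-p_i\gamma_i,\qquad q_i=(\nu-p_i)\gamma_i-p_i\gamma_i^2. \tag{2.2}$$

A nonzero vector of a subspace is *elementary* if its support is minimal. Every vector $u$ of a subspace of $\mathbb R^n$ is a sum of at most $n$ elementary vectors $h$ that *conform* to it, meaning that $h_iu_i>0$ whenever $h_i\ne0$ [12]. Let $\kappa\ge1$ be the largest ratio $|h_i/h_j|$ between nonzero entries of an elementary vector of $\ker A$ or $\operatorname{range}A^\top$. This is the circuit imbalance of [5].

We fix any optimal pair and put
$$\Lambda=\{x_i^*z_j^*:\ x_i^*z_j^*>0\},\qquad M=100n^3\kappa,\qquad R=M^4,\qquad \beta=1/50.$$
By complementarity, $\Lambda$ has at most $n^2/4$ elements.

## 3 The function θ and the targets

We first observe that the map from $\mu_k$ to $\nu_k$ can be prescribed.

**Proposition 3.1** *Let $\psi$ be continuous, strictly increasing and piecewise linear on $(0,\infty)$, with $0<\psi(\mu)<\mu$. Then*
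$$\theta(\mu)=\exp\int_1^\mu\frac{dt}{t-\psi(t)},\qquad\theta(0)=0,$$
*is continuously differentiable, increasing and strictly convex on $\mathbb R_+$, and $\mu-\theta(\mu)/\theta'(\mu)=\psi(\mu)$ for $\mu>0$.*

**Proof.** The integrand exceeds $1/t$, so $\theta(\mu)\to0$ as $\mu\downarrow0$. The derivative $\theta'=\theta/(\mu-\psi)$ is positive and continuous. Between breakpoints, $\theta''=\theta\psi'/(\mu-\psi)^2>0$. Hence $\theta'$ is strictly increasing and has a finite limit at zero. □

Our first example is built from positive levels with $\sigma_{j+1}\le\sigma_j/3$. Let $\psi$ interpolate linearly the values
$$\psi(4\sigma_j)=\sigma_j,\qquad\psi(3\sigma_j)=2\sigma_{j+1}\qquad(j\ge0), \tag{3.1}$$
and let $\psi(\mu)=\mu/4$ for $\mu\ge4\sigma_0$. Proposition 3.1 applies. The graph of $\psi$ is a staircase: it stays between $\sigma_{j+1}$ and $2\sigma_{j+1}$ on the whole interval $[4\sigma_{j+1},3\sigma_j]$.

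Our second example has flat stairs. Given any strictly decreasing levels $\sigma_j\downarrow0$, put $\bar\sigma_j=(1+\beta/n)\sigma_j$ and
$$\theta(\mu)=a_j(\mu-\sigma_j)\quad\text{for }\mu\in(\bar\sigma_j,\bar\sigma_{j-1}],\quad j\ge1, \tag{3.2}$$
where $a_1=1$ and $a_{j+1}=a_j(\bar\sigma_j-\sigma_j)/(\bar\sigma_j-\sigma_{j+1})<a_j$. This function is increasing, convex and polygonal, so it lies just outside the class of [3]. Using left derivatives, (1.3) gives $\nu_k=\sigma_j$ whenever $\mu_k\in(\bar\sigma_j,\bar\sigma_{j-1}]$.

## 4 Preliminary results

The lemmas of this section are needed only in Section 6.

For $v>0$, let $\Pi$ be the orthogonal projector onto $X^{-1}\ker A$ for the inner product $\langle u,u'\rangle_p=\sum p_iu_iu_i'$. Its kernel is $Z^{-1}\operatorname{range}A^\top$. At a strictly feasible point,
$$\Delta x/x=\Pi(\nu/p-e),\qquad\Delta z/z=(I-\Pi)(\nu/p-e). \tag{4.1}$$
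The first lemma is a form of the classical uniform bound on scaled projections [13, 14].

**Lemma 4.1** *For $i\ne j$, both $|\Pi_{ij}|$ and $|\Pi_{ji}|$ are at most*
$$\kappa\min\Big\{\frac{\max_lp_l}{x_iz_j},\ \frac{x_iz_j}{\min_lp_l}\Big\}.$$

**Proof.** Let $e_j$ be the $j$th unit vector. Put $u=X\Pi e_j\in\ker A$ and $u'=Z(I-\Pi)e_j\in\operatorname{range}A^\top$. For $l\ne j$ we have $u_lu_l'=-p_l\Pi_{lj}^2$, which is negative if $u_l\ne0$. An elementary vector $h$ of $\ker A$ conforming to $u$ satisfies $h^\top u'=0$, so its support must contain $j$.

Summing over a conformal decomposition gives $|u_i|\le\kappa|u_j|\le\kappa x_j$, because $0\le\Pi_{jj}\le1$. Thus $|\Pi_{ij}|\le\kappa x_j/x_i=\kappa p_j/(x_iz_j)$. The same argument for $u'$ gives $|\Pi_{ij}|\le\kappa z_j/z_i=\kappa x_iz_j/p_i$. Exchanging $i$ and $j$ gives the bounds on $\Pi_{ji}$. □

Vavasis and Ye [15] showed that the central path consists of $O(n^2)$ nearly straight parts joined by short curved parts; see also [2]. The next lemma is a variant that locates the curved parts.

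**Lemma 4.2** *Let $0<\nu<\sigma$ and $\Lambda\cap[\nu/R,R\sigma]=\emptyset$. There is a partition $(B,N)$ such that, along the central path,*

(i) *$|\log(g_i(\sigma)/g_i(\nu))|\le2n^2\kappa/M^2$ for all $i$;*

(ii) *for $i\in B$ and $j\in N$, either $g_i(\nu)g_j(\nu)\ge M^2\sigma$ or $g_i(\nu)g_j(\nu)\le\nu/M^2$.*

**Proof.** Let $t\in[\nu,\sigma]$, $x=x(t)$ and $z=z(t)$. From $(x-x^*)^\top(z-z^*)=0$ we obtain $x^\top z^*+z^\top x^*=nt$. Hence
$$x^*\le nx,\qquad z^*\le nz. \tag{4.2}$$
Let $B$ be the set of indices $i$ such that $x_i$ is within a factor $M$ of some $x_j^*>0$. Define $N$ in the same way with $z_i$ and $z_j^*$.

Suppose that $i$ belongs to neither set. By (4.2), $x_i^*<x_i/M$. Some elementary vector $h\in\ker A$ conforming to $x-x^*$ therefore has $x_i/(2n)\le h_i\le x_i$.

- If $h_j<0$, then $x_j^*\ge|h_j|\ge x_i/(2n\kappa)$. Since $i\notin B$, this forces $x_j^*>Mx_i$. Then $x_j\ge Mx_i/n$ and $|h_j|z_j\le n\kappa t/M$.
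- If $h_j>0$, then $z_j^*\le nt/x_j\le nt/h_j\le2n^2\kappa z_i$. Since $i\notin N$, this forces $z_j^*<z_i/M$. Then $h_jz_j^*\le\kappa t/M$.

It follows that
$$\frac t{2n}-\frac{n^2\kappa t}M\le h^\top z=h^\top z^*\le\frac{n\kappa t}M,$$
which contradicts the choice of $M$. So $B$ and $N$ cover all indices.

Put $\lambda=\lambda(t)=\max\{t/\sigma,\nu/t\}/R\le M^{-4}$. Every element of $\Lambda$ is at most $\lambda t$ or at least $t/\lambda$. An index in $B\cap N$ would place $t=x_iz_i$ within a factor $M^2$ of such an element, so $B\cap N=\emptyset$. Membership in either set is a closed condition on $t$. The partition is therefore constant on $[\nu,\sigma]$.

For $i\in B$ and $j\in N$, the product $x_iz_j$ is within a factor $M^2$ of an element of $\Lambda$. At $t=\nu$ this proves (ii). For general $t$, Lemma 4.1 gives $|\Pi_{ij}|\le\kappa M^2\lambda$.

If $l\in B$ and $z_l^*>0$, then $x_lz_l^*$ is within a factor $M$ of an element of $\Lambda$. It is at most $nt$ by (4.2), so that element is at most $\lambda t$. Hence $z_l^*/z_l\le M\lambda$ for all $l\in B$.

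Differentiating $x(t)z(t)=te$ gives $tx'/x=\Pi e=\Pi(z^*/z)$, because $(z-z^*)/z\in\ker\Pi$. On the central path, the entries of $\Pi$ have modulus at most one. Using (4.2) for the indices in $N$, we get
$$|tx_i'/x_i|\le|B|M\lambda+|N|n\kappa M^2\lambda\le n^2\kappa M^2\lambda\qquad(i\in B).$$
By symmetry, the same bound holds for $tz_j'/z_j$ when $j\in N$. Since $\int_\nu^\sigma\lambda(t)\,dt/t\le2/R$, assertion (i) follows. □

Let $\varphi(t)=t-1-\log t$. For $r>-1$ we have
$$\varphi(1+r)\ge\frac{r^2}{2(1+|r|)},\qquad\text{and}\qquad\varphi(1+r)\le\frac{r^2}{2(1-|r|)}\quad\text{if }|r|<1. \tag{4.3}$$
The following identity is standard.

**Lemma 4.3** *If $w$ is strictly feasible and $\sigma>0$, then*
$$\sum_i\big[\varphi(x_i/x_i(\sigma))+\varphi(z_i/z_i(\sigma))\big]=\sum_i\varphi(p_i/\sigma).$$

**Proof.** The relation $(x-x(\sigma))^\top(z-z(\sigma))=0$ reads $\sum_i[x_i/x_i(\sigma)+z_i/z_i(\sigma)]=n+\sum_ip_i/\sigma$. The logarithmic terms on the two sides of the identity agree. □

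## 5 Local convergence with the fraction to the boundary rule

We tie the fraction to the target by
$$0<1-\tau_k\le\frac{\nu_k}{8n\mu_k}. \tag{5.1}$$
Up to the constant, this is the condition on $\tau$ in [3]. The choice $\tau_k=1-\nu_k$ of [16] satisfies it once $\mu_k\le1/(8n)$. The next result needs no proximity to the central path.

**Theorem 5.1** *Suppose that Assumptions 2.1 and 2.2 hold. There exist $\bar\mu>0$ and $C>0$, depending only on the problem, with the following property. Let $\mu_0\le\bar\mu$, let the targets satisfy $0<\nu_k\le\mu_k$, and let the steplengths be given by (1.4) and (5.1). Then*

(i) *$\alpha_k\ge1/2$ and $\mu_{k+1}\le2\nu_k+C\mu_k^2$ for all $k$;*

(ii) *if, for some $\nu>0$, the targets of $n$ consecutive iterations lie in $[\nu,2\nu]$, then one of these iterations takes the unit step.*

*In particular, a constant target $\nu\in(0,\mu_0]$ gives $\mu_n=\nu$.*

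**Proof.** Let $B$ be the support of $x^*$ and $N$ that of $z^*$. Feasible points tend to $w^*$ as their duality gap tends to zero. Near $w^*$, the inverse of $F'$ is bounded and $g$ is bounded away from zero. Also $\|F(w_k)-\nu_k\tilde e\|\le2n\mu_k$, and $\{\mu_k\}$ is nonincreasing. We can therefore choose $C$ and $\bar\mu$ so that, at every iteration,
$$\|\gamma\|_\infty\le C\mu_k\le\frac1{8n}.$$
By (5.1), also $1-\tau_k\le1/(8n)$. Thus the variables $g_i$ never restrict the step. By (2.2), $\Delta s_i/s_i\ge-1-C\mu_k$, so that $\alpha_k\ge\tau_k/(1+C\mu_k)\ge1/2$. This also gives $1-\alpha_k\le1-\tau_k+C\mu_k$. Assertion (i) follows from $\mu_{k+1}\le\nu_k+(1-\alpha_k)\mu_k$.

For (ii), consider one of the $n$ iterations and let $K=\{i:p_i\le4\nu\}$. For $i\in K$ we have $|\nu_k-p_i|\le3\nu$, and (2.2) gives
$$|q_i|\le\frac{3\nu+\nu/2}{8n}\le\frac\nu{2n}. \tag{5.2}$$
By (2.1), $p_i(\alpha_k)\le4(1-\alpha_k)\nu+3\alpha_k\nu\le4\nu$. Hence no index leaves $K$.

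Suppose that $\alpha_k<1$. Then some index $i$ satisfies
$$s_i+\Delta s_i<s_i+\alpha_k\Delta s_i=(1-\tau_k)s_i.$$
By (2.2), $\nu_k<p_i(1-\tau_k+\gamma_i)\le p_i/(4n)$, so $i\notin K$. Since $p_i\le n\mu_k$, condition (5.1) shows that both $p_i(\alpha_k)$ and $p_i(1)$ are at most
$$\tfrac98(1-\tau_k)p_i\le\tfrac9{64}\nu_k.$$
The bound on $p_i(\alpha_k)$ shows that $i$ enters $K$. The bound on $p_i(1)=\nu_k+q_i$ shows that $q_i<-\nu/2$. In view of (5.2) and $e^\top q=0$, this is impossible if $|K|=n-1$.

A shortened step can thus occur only when $|K|\le n-2$, and it enlarges $K$. There are at most $n-1$ such steps. □

By (i), the method is at least quadratic until it comes near its target. By (ii), it gets there in $n$ steps in any case.

**Theorem 5.2** *Suppose that Assumptions 2.1 and 2.2 hold. Let $\theta$ be given by Proposition 3.1 and (3.1), and consider the iteration (1.3), (1.4), (5.1). If $\mu_0\le\min\{\bar\mu,3\sigma_j\}$, then*
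$$\mu_{ln}\le3\sigma_{j+l}\qquad\text{for all }l\ge0.$$
*For $\sigma_j=3^{-(j+1)!}$ and $\mu_0\le\min\{\bar\mu,1\}$, both $\{\mu_k\}$ and $\{\|w_k-w^*\|\}$ have infinite R-order.*

**Proof.** By induction it suffices to treat $l=1$. If $\mu_0,\dots,\mu_{n-1}$ are all at least $4\sigma_{j+1}$, the corresponding targets lie in $[\sigma_{j+1},2\sigma_{j+1}]$. One of the steps is then a unit step, and $\mu_n\le2\sigma_{j+1}$.

Otherwise $\mu_{n-1}<4\sigma_{j+1}$, and so $\nu_{n-1}\le\sigma_{j+1}$. Since $\alpha_{n-1}\ge1/2$, we obtain $\mu_n\le3\sigma_{j+1}$.

The last assertion follows from $l!/r^{nl}\to\infty$ for every $r$, and from $\|w_k-w^*\|=O(\|F(w_k)\|)=O(\mu_k)$. □

## 6 General linear programs

Without Assumption 2.2, the variables $g$ can move along an optimal face, and very small products could make this motion large. We therefore keep the products from falling much below the target. Define
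$$D(w,\nu)=\sum_i(\nu-p_i)^+,$$
$$\mathcal N(\nu)=\{w\text{ strictly feasible}:\ D(w,\nu)\le\beta\nu,\ \ x^\top z\le(n+\beta)\nu\}.$$
One-sided measures of this kind were used by Ai and Zhang [1]. Here the reference value is the target, which may be far below the current gap. Note that
$$\|p-\nu e\|_1=2D(w,\nu)+x^\top z-n\nu\le3\beta\nu\qquad\text{for }w\in\mathcal N(\nu). \tag{6.1}$$

---

**Algorithm 6.1**

Given levels $\sigma_j\downarrow0$, the function (3.2) and $w_0\in\mathcal N(\sigma_0)$, repeat for $k=0,1,\dots$:

1. Compute $\nu_k$ from (1.3) and $d_k$ from (1.2).
2. Let $\alpha_k$ be the largest number in $(0,1]$ such that $D(w_k+\alpha d_k,\nu_k)\le\beta\nu_k$ for all $\alpha\in[0,\alpha_k]$.
3. Update $w_k$ and $\mu_k$ by (1.3).

---

We call *stage $j$* the possibly empty set of iterations with target $\sigma_j$. A stage ends at the latest with its first unit step.

**Theorem 6.1** *Suppose that Assumption 2.1 holds. Then Algorithm 6.1 is well defined, and for every $j\ge1$:*

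(i) *stage $j$ is finite and ends at a point of $\mathcal N(\sigma_j)$;*

(ii) *if $\sigma_j\ge(1-\frac1{10\sqrt n})\sigma_{j-1}$, it has at most one iteration;*

(iii) *if $\Lambda\cap[\sigma_j/R,R\sigma_{j-1}]=\emptyset$, it has at most $n$ iterations.*

**Proof.** Put $\sigma=\sigma_{j-1}$ and $\nu=\sigma_j$. By induction the stage starts in $\mathcal N(\sigma)$. Since $D(w,t)/t$ is nondecreasing in $t$, we have $D(w,\nu)\le\beta\nu$ at the start. Step 2 preserves this inequality along each step. In particular $v$ stays positive, and throughout the stage
$$(1-\beta)\nu\le p_i\le2n\sigma. \tag{6.2}$$
By (2.1) and the inequality $q_i\le(\nu-p_i)^2/(4p_i)$,
$$D(w+\alpha d,\nu)\le(1-\alpha)\beta\nu+\alpha^2\sum_iq_i^-,\qquad\sum_iq_i^-=\sum_iq_i^+\le\sum_i\frac{(\nu-p_i)^2}{4p_i}. \tag{6.3}$$
The last sum is at most $n\mu_k/4$, because $|\nu-p_i|\le p_i$. Hence $\alpha_k\ge\min\{1,4\beta\nu/(n\mu_k)\}$. So $\mu_k-\nu$ decreases geometrically, which proves (i).

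In case (ii), (6.1) bounds the same sum at the first iteration by
$$\frac{(3\beta+1/10)^2\sigma}{4(1-\beta)}<0.007\sigma<\beta\nu,$$
and the unit step is taken.

Let us prove (iii). Number the iterates of the stage from zero, take the partition of Lemma 4.2, and set
$$r=g/g(\nu)-e,\qquad\Phi(w)=\sum_i\varphi(1+r_i).$$

*The starting point.* Lemma 4.3, (6.1) and (4.3) give $\sum_i\varphi(g_i/g_i(\sigma))\le4.8\beta^2$ at $w_0$. In particular $g_i/g_i(\sigma)\le2$. For $\xi\le2$ and $|\ell|\le1/10$, we have $\varphi(\xi\exp\ell)\le\varphi(\xi)+4|\ell|$. Lemma 4.2(i) then yields
$$\Phi(w_0)\le4.8\beta^2+8n^3\kappa/M^2\le5.5\beta^2.$$

*One step.* We claim that, at an iterate $w$ of the stage with steplength $\alpha$,
$$\Phi(w)\le6\beta^2\quad\Longrightarrow\quad\|\gamma\|\le4\beta\ \text{ and }\ \Phi(w+\alpha d)\le\Phi(w)+\frac{\beta^2}{2n}. \tag{6.4}$$
By (4.3), the hypothesis gives $\|r\|_\infty\le1/10$ and then $\|r\|\le3.7\beta$. For $i\in B$ and $l\in N$, the product $x_iz_l$ is thus within a factor 2 of $g_i(\nu)g_l(\nu)$. Lemma 4.1, Lemma 4.2(ii) and (6.2) imply
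$$|\Pi_{il}|,\ |\Pi_{li}|\le4n\kappa/M^2. \tag{6.5}$$

Since $(z(\nu)-z)/z\in\ker\Pi$, formula (4.1) can be written
$$\Delta x/x=\Pi\big(\nu/p-z(\nu)/z\big).$$
Put $u=\nu r/p$. The vector in parentheses has components $-u_i$ on $B$. On $N$ its components are $\nu/p_l-1/(1+r_l)$, of modulus at most 2. The symmetric statement holds for $\Delta z/z=(I-\Pi)(\nu/p-x(\nu)/x)$.

Let $T$ be the block diagonal matrix with blocks $\Pi_{BB}$ and $(I-\Pi)_{NN}$, and let $f=Tu$. By (6.5),
$$\gamma=-f+\eta,\qquad\|\eta\|\le\frac{8n^{5/2}\kappa}{M^2}\le\frac{\beta^2}{2n}.$$
For $\langle\cdot,\cdot\rangle_p$, the matrix $T$ is self-adjoint with spectrum in $[0,1]$, since its blocks are compressions of orthogonal projectors. Therefore
$$\nu\,r^\top f=\langle u,Tu\rangle_p\ge\langle f,f\rangle_p\ge(1-\beta)\nu\|f\|^2.$$
This gives $\|f\|\le\|r\|/(1-\beta)\le3.8\beta$, and so $\|\gamma\|\le4\beta$. Finally, by (4.3),
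$$\begin{aligned}
\Phi(w+\alpha d)-\Phi(w)&=\alpha r^\top\gamma+\sum_i\varphi(1+\alpha\gamma_i)\\
&\le\alpha\Big(-(1-\beta)\|f\|^2+\|r\|\|\eta\|+\tfrac23\big(\|f\|+\|\eta\|\big)^2\Big)\le\|\eta\|.
\end{aligned}$$
This proves (6.4). By induction, $\|\gamma\|\le4\beta$ at each of the first $n$ iterations of the stage.

*Counting the shortened steps.* At one of these iterations, let $K$ be the set of indices $i$ for which $p_i\le\nu$ at the current iterate or at an earlier iterate of the stage. Let $S=\sum_{i\in K}(p_i-\nu)^+$. Initially $S=0$. If $S\le\beta\nu$, then $\sum_{i\in K}|p_i-\nu|\le2\beta\nu$, and (2.2) gives
$$Q:=\sum_{i\in K}|q_i|\le2\beta\nu\cdot4\beta+(1+\beta)\nu(4\beta)^2\le\frac{\beta\nu}2.$$
New members of $K$ contribute nothing to $S$. By (2.1), the next value of $S$ is at most $(1-\alpha_k)S+\alpha_kQ\le\beta\nu$. The bound on $Q$ therefore persists.

Suppose that $\alpha_k<1$. Then $D(w_{k+1},\nu)=\beta\nu$ by continuity. The indices of $K$ contribute at most $(1-\alpha_k)\beta\nu+\alpha_kQ<\beta\nu$ to this sum. Hence a new index enters $K$.

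On the other hand, if $|K|\ge n-1$, then $e^\top q=0$ gives $\sum_iq_i^-\le Q$, and (6.3) shows that $\alpha_k=1$. There are thus at most $n-1$ shortened steps before a unit step. □

**Corollary 6.2** *Suppose that Assumption 2.1 holds and that $w_0\in\mathcal N(\sigma_0)$.*

(i) *For any levels, Algorithm 6.1 drives the gap to zero, and all but finitely many stages have at most $n$ iterations. With $\sigma_j=3^{1-(j+1)!}\sigma_0$, the gap has infinite R-order.*

(ii) *For every $\varepsilon\in(0,\sigma_0)$, there are levels, depending on $\Lambda$ and $\kappa$, for which the algorithm reaches $\mathcal N(\varepsilon)$ in*
$$O\big(n^3+n^{5/2}\log(n\kappa)\big)$$
*iterations. The implied constant is absolute.*

**Proof.** Theorem 6.1(iii) applies as soon as $R\sigma_{j-1}$ is below every element of $\Lambda$. This proves (i).

For (ii), let $J$ be the union of the intervals $[t/R,Rt]$ over $t\in\Lambda$. Call a stage *short* if its levels have ratio $1-\frac1{10\sqrt n}$. From the current level, take a short stage if the range it covers meets $J$. Otherwise descend in one stage, without meeting $J$, to within this ratio of the next point of $J$. Stop the descent at $\varepsilon$.

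Each of the at most $n^2/4$ intervals meets $O(\sqrt n\log R)$ short stages, which cost one iteration each. There are at most $n^2/4+1$ other stages, which cost at most $n$ iterations each. □

The levels in (ii) use the solution. If steps may be discarded, a bound free of $\varepsilon$ needs no such knowledge. Alternate $n$ short stages with a trial of $n$ iterations with target $\varepsilon$, and discard the trial if it does not reach $\mathcal N(\varepsilon)$. A trial succeeds once the level is below $\min\Lambda/R$, or at once if $\Lambda$ is empty. For nonempty $\Lambda$, this takes
$$O\Big(n+\sqrt n\,\big(\log(R\sigma_0/\min\Lambda)\big)^+\Big)$$
Newton steps, for every $\varepsilon$.

## 7 Lower bounds

Consider the problem
$$\min\ \sum_{i=2}^n(n+i)x_i\quad\text{s.t.}\quad x_1-x_2-\dots-x_n=1,\quad x\ge0. \tag{7.1}$$
It is strictly feasible and satisfies Assumption 2.2.

**Theorem 7.1** *Apply Newton steps to (7.1) from a strictly feasible point with $\mu_0\le1/n$. Use any targets $\nu_k\in[0,\mu_k]$ and any steplengths $\alpha_k\in(0,1]$ that keep $v$ positive.*

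(i) *If $w_0=w(\mu_0)$, then*
$$\mu_k\ge\Big(\frac{\mu_0}{2(4n)^n}\Big)^{2^k}\qquad\text{for }k\le n-1.$$

(ii) *If $\nu_k=0$ for all $k$, the R-order of $\{\mu_k\}$ is at most two.*

**Proof.** Put $t=z_1$ and $S=\sum_{i\ge2}x_i$. Then $x_1=1+S$, and $z_i=c_i-t$ for $i\ge2$, where $c_i=n+i$. The gap equals $t+\sum_{i\ge2}c_ix_i$. Hence $t\le n\mu\le1$, $S\le1$ and $n<z_i\le2n$ for $i\ge2$. Solving (1.2) gives
$$\Delta t=\frac{\nu\big(1-t\sum_{i\ge2}1/z_i\big)-t}{x_1+t\sum_{i\ge2}x_i/z_i},\qquad x_i+\alpha\Delta x_i=\frac{x_i\big((1-\alpha)z_i+\alpha\Delta t\big)+\alpha\nu}{z_i}\quad(i\ge2). \tag{7.2}$$
The coefficient of $\nu$ in $\Delta t$ is positive. Thus $\Delta t\ge-t/x_1$, and
$$t_{k+1}\ge\frac{t_kS_k}{1+S_k}\ge\frac{t_kS_k}2. \tag{7.3}$$

For (i), define polynomials in a variable $\zeta$ by $U_0=\mu_0$, $V_0=\zeta-t_0$ and
$$U_{k+1}=\big((1-\alpha_k)(\zeta-t_k)+\alpha_k\Delta t_k\big)U_k+\alpha_k\nu_kV_k,\qquad V_{k+1}=(\zeta-t_k)V_k.$$
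By (7.2), $(x_k)_i=U_k(c_i)/V_k(c_i)$ for $i\ge2$. The polynomial $V_k$ is monic of degree $k+1$. It follows by induction that $U_k$ has degree $k$ and that its leading coefficient obeys the recurrence for $\mu_k$ in (1.3). So this coefficient is $\mu_k$.

Let $k\le n-2$. Taking the $k$th finite difference of $U_k$ at the consecutive integers $c_2,\dots,c_{k+2}$, we obtain
$$k!\,\mu_k\le2^k(2n)^{k+1}S_k\le(4n)^{n-1}S_k.$$
Together with (7.3) and $\mu_k\ge t_k/n$, this gives $t_{k+1}\ge t_k^2/(4n)^n$. Since $t_0=\mu_0/(x_0)_1\ge\mu_0/2$, assertion (i) follows.

For (ii), formula (7.2) gives $-t\le\Delta t\le-t/3$. Positivity of the next value of $x_2$ requires $(1-\alpha)z_2>\alpha t/3$. Hence $1-\alpha\ge t/(3z_2+t)\ge t/(6n)$. It follows that $t_{k+1}\ge(1-\alpha_k)t_k\ge t_k^2/(6n)$ for all $k$, while $\mu_k\ge t_k/n$. □

Part (i) shows that $n$ cannot be replaced by $n-1$ in Theorem 5.1(ii) or Theorem 6.1(iii). Part (ii) shows that aiming directly at the solution is slower than aiming at a sequence of positive targets.

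Linearity cannot be dropped either. For $\min\{x+x^2/2:x\ge0\}$ with $z=1+x$, the Newton iterate is $(\nu+x^2)/(1+2x)$. Every $\nu\ge0$ and $\alpha\in(0,1]$ therefore give $x_{k+1}\ge x_k^2/(1+2x_k)$. For general nonlinear programs, the setting of [3], order two is a true limit.

## 8 Conclusions

On linear programs, the damping in (1.3) can be a source of speed. A function $\theta$ whose target is tiny but stays put lets each shortened step settle one complementarity pair. Near a nondegenerate solution, and with a modified steplength on every strictly feasible problem, an arbitrary reduction of a small barrier parameter then costs at most $n$ ordinary Newton steps. This number is optimal.

The results concern the R-order of feasible iterates, in exact arithmetic and without a merit function. In the worst case, the gain over quadratic convergence appears only after $n$ steps, so they do not compete in practice with finite termination procedures.

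Two questions remain open. The first is whether rule (1.4) itself has the same property on degenerate problems. The second is whether levels achieving the bound of Corollary 6.2(ii) can be found from the Newton iterates alone.
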